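\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SEP}{SEP}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\textbf{Limits of semidefinite bounds on two-way\\ distillable secret key via extendible states}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

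\begin{abstract}
Distillable entanglement and one-way distillable key both have upper bounds that are computed by small semidefinite programs and that vanish on all separable states. In this paper, we prove that the two-way distillable key has no such bound. In local dimension $d\ge5$, every semidefinite relaxation of the separable states, of any size, contains a state with positive key. For large $d$ and $2\le k\le\log_2d$, every relaxation of size $d^k$ contains a state with positive partial transpose and key rate $\Omega(\log d/(k^2\log k))$. A polynomial-size semidefinite upper bound therefore assigns a constant fraction of the largest possible rate to some separable state. Symmetric extensions give a bound of size $d^k$ that is $O(\log d/k)$ on separable states, so they are optimal up to a factor $O(k\log k)$. The same lower bounds apply to the two-way secret-key capacity of channels from dimension $d$ to dimension $d^3$. Our main tool is a lifting theorem. Up to local channels and a vanishing error, every relaxation of size $d^k$ in the above range contains every state, of local dimension a small fixed power of $d$, that passes level $O(k)$ of the two-sided symmetric extension hierarchy. All results are unconditional, and they concern semidefinite programs rather than general algorithms.
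\end{abstract}

\tableofcontents

\section{Introduction}

Upper bounds on distillable entanglement owe much of their usefulness to the partial transpose. The states with positive partial transpose (PPT) include all separable states, they are described by a small semidefinite program (SDP), and they yield no distillable entanglement. These facts underlie the logarithmic negativity~\cite{VW02} and the Rains bound~\cite{Rai01}.

For secret key the same route is closed, because some PPT states have positive distillable key~\cite{HHHO05,HPHH08}. The standard upper bounds, namely the relative entropy of entanglement and the squashed entanglement, vanish on separable states, but no efficient way of computing them is known. The recently found entangled states with zero key~\cite{OAI26} have led to a further relative entropy bound~\cite{BHP26}. Its reference set is defined through auxiliary systems of unrestricted dimension.

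When public communication runs in one direction only, symmetric extendibility can replace the partial transpose. Singh, Horodecki, Philip, and Wilde~\cite{SHPW25} showed that a $k$-extendible state passes a privacy test no more often than it can pass a test for maximal entanglement. They deduced SDP bounds on the one-way distillable key that coincide with earlier bounds on the one-way distillable entanglement. Their argument needs the communication to be one-way, since a message from Bob can destroy extendibility. This raises the following question:
\begin{quote}
\textit{Is there a semidefinite upper bound on the two-way distillable key that vanishes on separable states, and if not, how close can a semidefinite program of a given size come?}
\end{quote}
We answer the first part in the negative for all local dimensions $d\ge5$. For the second part we give upper and lower estimates that, for large $d$ and sizes $d^k$ with $2\le k\le\log_2d$, agree up to a factor $O(k\log k)$. Extendible states enter on both sides. They supply the upper bound, and they are also the states that no SDP can exclude.

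\subsection{Secret key distillation from states}

Suppose that a function $U$ is an upper bound on the distillable key and is computed by an SDP of size $d^k$. Separable states have no key, so the largest value of $U$ on them is pure error. We prove that the smallest achievable error satisfies
\begin{equation}\label{eq:intro}
\frac{c\,\log_2d}{k^2\log_2k}\;\le\;\inf_U\ \sup_{\sigma\text{ separable}}U(\sigma)\;\le\;\frac{3\log_2d}{k}
\end{equation}
for large $d$ and $2\le k\le\log_2d$, where $c>0$ is a universal constant. The trivial bound on the key is $\log_2d$. In the worst case over separable states, a polynomial-size SDP thus improves on the trivial bound by only a constant factor. For distillable entanglement and for one-way key, the corresponding error is zero already at sizes $O(d^2)$ and $O(d^3)$.

The closest earlier results concern approximation of the separable set itself. Fawzi~\cite{Faw21}, building on Scheiderer~\cite{Sch18}, proved that this set has no exact semidefinite description outside the smallest dimensions. Harrow, Natarajan, and Wu~\cite{HNW19} proved size lower bounds for approximate descriptions, using the method of Lee, Raghavendra, and Steurer~\cite{LRS15}. Gharibian, Hecht, and Rudolph~\cite{GHR26} strengthened those bounds. Such results show that a relaxation contains entangled states. They leave our question open, because an entangled state may have zero key~\cite{OAI26}. To our knowledge, no limitation on general semidefinite bounds for the key was known before.

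To obtain a rate of order $\log d$, Alice and Bob must be able to extract a large hard state with high probability. The method of~\cite{LRS15} hides a hard instance in a small set of coordinates, which a local measurement rarely finds; this difficulty is discussed in~\cite[Section~1.3]{HNW19}. We instead hide the state in a random subsystem of a random subspace, from which it can be extracted with almost no loss.

The analytic step needed for this, Proposition~\ref{prop:subspace}, says that a matrix-valued function that looks positive to low-degree polynomials has an almost positive average over a random subspace. It is related to the recent exponential lower bounds for semidefinite formulations~\cite{KL26,BI26}. In particular, \cite[Theorem~3.4]{BI26} approximates a noisy positive semidefinite function on the cube by a positive semidefinite polynomial of low degree. We give a direct proof by Gaussian interpolation and do not use those results.

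\subsection{Secret key distillation from channels}

For channels, the counterpart of a separable state is an entanglement-breaking channel, whose two-way assisted secret-key capacity is zero. We show that the lower bounds above carry over to semidefinite relaxations of the set of entanglement-breaking channels from dimension $d$ to dimension $d^3$.

\subsection{Summary of results}

Our main technical result is Theorem~\ref{thm:lifting}. It states that for large $d$ and $k\le d^{1/200}$, every relaxation of size $d^k$ contains, up to local channels and error $d^{-1/500}$, every state of local dimension at most $d^{1/1500}$ that passes level $1280k$ of the two-sided symmetric extension hierarchy. We have not optimized these constants. The results on secret key are as follows:
\begin{itemize}
\item \textbf{(Theorem~\ref{thm:main})} For large $d$ and $2\le k\le\log_2d$, every relaxation of size $d^k$ contains a PPT state with key rate at least $c\log_2d/(k^2\log_2k)$.
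\item \textbf{(Theorem~\ref{thm:any})} For $d\ge5$, every relaxation of any size contains a PPT state with positive key.
\item \textbf{(Corollary~\ref{cor:bounds})} The estimates in~\eqref{eq:intro}. In particular, the size needed for bounded error is superpolynomial, and quasipolynomial size suffices.
\item \textbf{(Corollary~\ref{cor:channels})} The analogues of Theorems~\ref{thm:main} and~\ref{thm:any} for channels from dimension $d$ to dimension $d^3$.
\end{itemize}

The rest of the paper proceeds as follows:
\begin{itemize}
\item Section~\ref{sec:background} recalls distillable key, semidefinite relaxations, and symmetric extensions.
\item Section~\ref{sec:lifting} proves the lifting theorem.
\item Section~\ref{sec:states} constructs highly extendible states with key and derives the limits for states.
\item Section~\ref{sec:channels} treats channels.
\item The appendices contain the three longer auxiliary proofs.
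\end{itemize}

\section{Background}\label{sec:background}

In this section, we fix notation and state the known results that we use.

\subsection{Quantum states and secret keys}

Logarithms are to base two. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The set of separable states on $\C^d\otimes\C^d$ is $\SEP(d)$. A standard Gaussian vector or matrix has independent $N(0,1)$ real coordinates. Thus $\E[xx^\dagger]=2I$ for a standard Gaussian $x\in\C^d$.

The two-way distillable key $K(\rho)$ is the optimal asymptotic rate of secret bits obtainable from copies of $\rho_{AB}$ by local operations and public communication, when the eavesdropper holds a purifying system $E$ and the transcript. It does not increase under local operations and classical communication (LOCC). We need two further facts.

The first is the Devetak--Winter bound~\cite{DW05}. If an LOCC protocol on one copy of $\rho$ produces a classical variable $X$ for Alice, a classical variable $Y$ for Bob, and a transcript $F$, then
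\begin{equation}\label{eq:DW}
K(\rho)\ge H(X|EF)-H(X|YF).
\end{equation}

The second is an example from~\cite{HPHH08}. Regard $\C^4$ as a key qubit together with a shield qubit. For a state $\sigma$ on $\C^4\otimes\C^4$, let $X$ and $Y$ be the outcomes of measuring the two key qubits in the computational basis, and put
\begin{equation}\label{eq:R}
R(\sigma)\coloneqq H(X|E)-H(X|Y).
\end{equation}
Then there is a PPT state $\sigma_0$ with $R(\sigma_0)>0$.

\subsection{Semidefinite relaxations and semidefinite bounds}

\begin{definition}
A set has a \emph{semidefinite lift of size $r$} if it equals $\{\pi(X):X\in\cL,\ X\ge0\}$, where $\cL$ is an affine space of $r\times r$ Hermitian matrices and $\pi$ is an affine map. A \emph{relaxation of $\SEP(d)$ of size $r$} is a set of states on $\C^d\otimes\C^d$ that contains $\SEP(d)$ and has a lift of size at most $r$.
\end{definition}

Linear equations can be imposed without changing the size. Imposing the PPT condition increases the size by at most $d^2$.

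\begin{definition}
A \emph{semidefinite key bound of size $r$} is a function $U$ on the states of $\C^d\otimes\C^d$ such that $U\ge K$ and every sublevel set $\{\rho:U(\rho)\le t\}$ has a lift of size at most $r$. Its \emph{error} is $\delta(U)\coloneqq\sup_{\sigma\in\SEP(d)}U(\sigma)$.
\end{definition}

The condition on sublevel sets holds when $U(\rho)$ is a continuous nondecreasing function of the attained minimum of an SDP in which $\rho$ enters the constraints affinely. No additivity, monotonicity, or symmetry is required of $U$. Bounds given by a divergence from a semidefinite set are discussed in Remark~\ref{rem:rains}.

\subsection{Extendibility}

A state $\rho_{AB}$ is \emph{$k$-extendible} if it is a marginal of a state on $AB_1\cdots B_k$ that is invariant under permutations of the $B$ systems. We also use a stronger, two-sided condition from the hierarchy of Doherty, Parrilo, and Spedalieri~\cite{DPS04}.

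\begin{definition}
The set $\cD_\ell(m)$ consists of the $A_1B_1$ marginals of those states $\omega$ on $A_1\cdots A_\ell B_1\cdots B_\ell$, with all systems of dimension $m$, that are supported on $\Sym^\ell(\C^m)\otimes\Sym^\ell(\C^m)$ and remain positive semidefinite under transposition of any subset of the $2\ell$ systems.
\end{definition}

Tensor products of such extensions are again such extensions. Hence $\tau\in\cD_\ell(m)$ implies $\tau^{\otimes t}\in\cD_\ell(m^t)$.

A polynomial in $u,v\in\C^m$ has \emph{bidegree at most $\ell$} if it has degree at most $\ell$ in the real coordinates of $u$ and degree at most $\ell$ in those of $v$. The next lemma is the usual correspondence between extensions and sums of squares~\cite{DPS04,FF21,ZB26}, together with a bound on total variation.

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] For each $\tau\in\cD_\ell(m)$ there is a finitely supported real signed measure $\pE$ on pairs of unit vectors $(u,v)$, of total variation at most $(30m)^{2\ell}$, with the following properties: $\pE[uu^\dagger\otimes vv^\dagger]=\tau$, and $\pE|Q(u,v)|^2\ge0$ for every polynomial $Q$ of bidegree at most $\ell$.
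\item[(b)] If $V$ is Hermitian and $\Tr[V\tau]>0$ for all $\tau\in\cD_\ell(m)$, then $\langle u\otimes v|V|u\otimes v\rangle$ agrees on unit vectors with a sum of squares of real polynomials of bidegree at most $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

\section{Extendible states inside semidefinite relaxations}\label{sec:lifting}

In this section, we show that no relaxation can be much stronger than the hierarchy $\cD_\ell$, once local channels are allowed. We begin with the analytic ingredient. Its essential feature is that the negative part of the average decays exponentially in the degree $L$, while the matrix size $r$ enters only as a prefactor.

\begin{proposition}\label{prop:subspace}
Let $p,N,r,L$ be positive integers and let $\kappa\ge4$. Put $q\coloneqq4\lceil\log(2p+2N)\rceil$ and $\nu\coloneqq\kappa^{-1/48}$, and assume that $8q\kappa^2L\le N$. Let $H$ be a smooth function from $\R^p$ to the $r\times r$ Hermitian matrices, with bounded derivatives and with $\|H\|\le1$ everywhere. Suppose that, for standard Gaussian $w\in\R^p$,
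\begin{equation}\label{eq:lowdeg}
\E_w\!\left[b(w)^\dagger H(w)b(w)\right]\ge0
\end{equation}
for every polynomial $b:\R^p\to\C^r$ of degree at most $L$. For $Z\in\R^{p\times N}$ define
\begin{equation}
M(Z)\coloneqq\E_{g,w}\,H\!\left(\sqrt{1-\nu}\,\frac{Zg}{\sqrt N}+\sqrt\nu\,w\right),
\end{equation}
where $g$ is uniform on $\{\pm1\}^N$. If $Z$ is standard Gaussian, then $M(Z)\ge-5r\kappa^{-L/8}I$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:subspace}.
\end{proof}

\begin{theorem}\label{thm:lifting}
There is $d_0$ such that the following holds for all $d\ge d_0$ and all positive integers $k\le d^{1/200}$ and $m\le d^{1/1500}$. Let $\cC$ be a relaxation of $\SEP(d)$ of size $d^k$, and let $\tau\in\cD_{1280k}(m)$. Then there are a state $\rho\in\cC$ and local channels $\Lambda_A,\Lambda_B$ with
\begin{equation}
\left\|(\Lambda_A\otimes\Lambda_B)(\rho)-\tau\right\|_1\le d^{-1/500}.
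\end{equation}
\end{theorem}

\begin{proof}
We form a signed combination of lifts of product states, show that it is almost positive semidefinite, and then identify its image under $\pi$.

Let $(\cL,\pi)$ be a lift of $\cC$ of size $r\le d^k$. Set
\begin{equation}
L=640k,\qquad\kappa=d^{1/10},\qquad N=\lceil d^{1/4}\rceil,\qquad p=4dm.
\end{equation}
For large $d$ we have $8q\kappa^2L\le N$, and $\nu=d^{-1/480}$. Let $\pE$ be the measure that Lemma~\ref{lem:moments}(a) gives for $\tau$ at level $2L$. Its total variation is at most $\Gamma\coloneqq(30m)^{4L}$, and $\Gamma^2\le d^{L/160}$ for large $d$. Put $T\coloneqq\Gamma d$.

\emph{Step 1: lifting product states.} For independent standard Gaussians $x,y\in\C^d$, let $P(x,y)\coloneqq xx^\dagger\otimes yy^\dagger/(2d)^2$. Its trace $\zeta$ satisfies $\E\zeta^2=(1+1/d)^2\le4$, so $\E[\zeta\,1_{\zeta>T}]\le4/T$. Apply a smooth cutoff and a fine partition of unity. This gives finitely many pure product states $P_\alpha$ and smooth, compactly supported functions $\chi_\alpha\ge0$ such that
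\begin{equation}\label{eq:partition}
\sum_\alpha\chi_\alpha\le T,\qquad\E_{x,y}\Big\|\sum_\alpha\chi_\alpha(x,y)P_\alpha-P(x,y)\Big\|_1\le\frac5T.
\end{equation}

Choose $X_\alpha\in\cL$ with $X_\alpha\ge0$ and $\pi(X_\alpha)=P_\alpha$. We work on the span of the ranges of the $X_\alpha$, and we let $X_*$ maximize the determinant over their convex hull. Then $X_*$ is invertible on this span. First-order optimality gives $\Tr[X_*^{-1}X_\alpha]\le r$, and hence $X_\alpha\le rX_*$. Therefore
\begin{equation}
A(x,y)\coloneqq\sum_\alpha\chi_\alpha(x,y)\,X_*^{-1/2}X_\alpha X_*^{-1/2}
\end{equation}
satisfies $0\le A(x,y)\le TrI$.

\emph{Step 2: low-degree positivity.} Identify $\R^p$ with the pairs $w=(w_A,w_B)$ of complex $d\times m$ matrices, and define
\begin{equation}
H(w)\coloneqq\frac1{\Gamma Tr}\,\pE\,A(w_Au,w_Bv).
\end{equation}
This function is smooth with bounded derivatives, and $\|H\|\le1$.

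To verify~\eqref{eq:lowdeg}, take independent standard Gaussians $x,y,w_A',w_B'$. For unit vectors $u,v$, the pair
\begin{equation}
w(u,v)\coloneqq\big(xu^\dagger+w_A'(I-uu^\dagger),\ \ yv^\dagger+w_B'(I-vv^\dagger)\big)
\end{equation}
is standard Gaussian. Its components map $u$ to $x$ and $v$ to $y$. Consequently,
\begin{equation}
\Gamma Tr\ \E_w[b^\dagger Hb]=\E_{x,y,w'}\ \pE\,\big|A(x,y)^{1/2}\,b(w(u,v))\big|^2.
\end{equation}
If $b$ has degree at most $L$, then for fixed $x,y,w'$ the vector on the right is a polynomial in $(u,v)$ of bidegree at most $2L$. The right-hand side is therefore nonnegative.

\emph{Step 3: choosing the subspace.} Write $\hat g\coloneqq g/\sqrt N$ and $\tilde w\coloneqq\sqrt{1-\nu}\,Z\hat g+\sqrt\nu\,w$, and define
\begin{equation}
\mu_\alpha(Z)\coloneqq\E_{g,w}\pE\,\chi_\alpha(\tilde w_Au,\tilde w_Bv),\qquad\Omega(Z)\coloneqq\E_{g,w}\pE\,P(\tilde w_Au,\tilde w_Bv).
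\end{equation}
The $j$th column of $Z$ is a pair $(Z_j^A,Z_j^B)$ of $d\times m$ matrices. Define $J_A:\C^m\otimes\C^N\to\C^d$ by $J_A(u\otimes e_j)=Z_j^Au/\sqrt{2d}$, and define $J_B$ in the same way. For standard Gaussian $Z$ we consider three events.
\begin{itemize}
\item We have $\Gamma Tr\cdot5r\kappa^{-L/8}\le5d^{1+2k-L/160}\le5/d$. By Proposition~\ref{prop:subspace}, with probability at least $3/4$,
\begin{equation}\label{eq:event1}
X\coloneqq\sum_\alpha\mu_\alpha X_\alpha+\frac5dX_*\ge0.
\end{equation}
\item For fixed unit $u,v$, the pair $(\tilde w_Au,\tilde w_Bv)$ is standard Gaussian when $Z,g,w$ are all random. By~\eqref{eq:partition}, the quantity $\|\sum_\alpha\mu_\alpha P_\alpha-\Omega\|_1$ has expectation at most $5\Gamma/T=5/d$. With probability at least $7/8$, therefore,
\begin{equation}\label{eq:event2}
\Big\|\sum_\alpha\mu_\alpha P_\alpha-\Omega\Big\|_1\le\frac{40}d.
\end{equation}
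\item We have $\E\|J_A^\dagger J_A-I\|_2^2=(mN)^2/d$, and the same holds for $J_B$. With probability at least $7/8$, both norms are at most $4mN/\sqrt d\le d^{-1/5}$. The polar decomposition then gives isometries $V_A,V_B$ with
\begin{equation}\label{eq:event3}
\|J_A-V_A\|\le d^{-1/5},\qquad\|J_B-V_B\|\le d^{-1/5}.
\end{equation}
\end{itemize}
Fix a matrix $Z$ for which all three events occur.

\emph{Step 4: identifying the state.} The average over $w$ can be carried out exactly. It gives $\Omega=\E_g(\mathcal A_g\otimes\mathcal B_g)(\tau)$, where
\begin{equation}
\mathcal A_g(Y)\coloneqq(1-\nu)\,J_A(Y\otimes\hat g\hat g^{\mathsf T})J_A^\dagger+\nu\Tr[Y]\,\frac Id
\end{equation}
and $\mathcal B_g$ is defined with $J_B$. The signed measure enters this formula only through the state $\tau$, so the remaining errors are not multiplied by $\Gamma$. By~\eqref{eq:event3}, $\Omega$ is within $O(\nu)$ in trace norm of the state
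\begin{equation}
\rho_0\coloneqq(V_A\otimes V_B)\big(\tau\otimes\E_g[\hat g\hat g^{\mathsf T}\otimes\hat g\hat g^{\mathsf T}]\big)(V_A\otimes V_B)^\dagger,
\end{equation}
in which each party holds one factor $\C^m$ and one factor $\C^N$.

Taking traces in~\eqref{eq:event2} shows that $s\coloneqq\sum_\alpha\mu_\alpha+5/d=1+O(\nu)$. The matrix $X/s$ is an affine combination of points of $\cL$, and it is positive semidefinite by~\eqref{eq:event1}. Hence
\begin{equation}
\rho\coloneqq\pi(X/s)=\frac1s\Big(\sum_\alpha\mu_\alpha P_\alpha+\frac5d\,\pi(X_*)\Big)
\end{equation}
belongs to $\cC$, and $\|\rho-\rho_0\|_1=O(\nu)$.

Let $\Lambda_A$ invert $V_A$ on its range and discard $\C^N$, and let it prepare a fixed state on the orthogonal complement of that range. Define $\Lambda_B$ in the same way. These channels map $\rho_0$ to $\tau$. Since $O(\nu)\le d^{-1/500}$ for large $d$, the proof is complete.
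\end{proof}

\section{Limits on semidefinite bounds for two-way distillable key}\label{sec:states}

In this section, we find states in $\cD_\ell(m)$ whose key rate is large relative to $\log m$, and we transfer them to an arbitrary relaxation.

\subsection{A linear witness for secret key}

Theorem~\ref{thm:lifting} delivers a state only approximately. We therefore want a lower bound on the key that is linear in the state, so that no continuity property of $K$ is needed.

\begin{lemma}\label{lem:witness}
There is a Hermitian operator $W$ on $\C^4\otimes\C^4$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\rho$ be a state on $A_1\cdots A_tB_1\cdots B_t$ with marginals $\rho_i$ on $A_iB_i$. Let $G=G_A\otimes G_B$, where $G_A:A_i\to\C^4$ and $G_B:B_i\to\C^4$ are contractions. Then
\begin{equation}
K(\rho)\ge-\sum_{i=1}^t\Tr[WG\rho_iG^\dagger].
\end{equation}
\item[(b)] The quartic form $f(x,y)\coloneqq\langle x\otimes y|W|x\otimes y\rangle$ on $\C^4\times\C^4\cong\R^{16}$ is not a sum of squares of real quadratic forms.
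\end{enumerate}
\end{lemma}

\begin{proof}
In~\eqref{eq:R} we have $H(X|E)=D(\sigma\|\Delta(\sigma))$, where $\Delta$ dephases Alice's key qubit. This term is convex in $\sigma$, and $H(X|Y)$ is concave. Thus $R$ is convex and continuous. After adding a little white noise, we may assume that the PPT state $\sigma_0$ has full rank and still satisfies $R(\sigma_0)>0$. A subgradient at $\sigma_0$ gives $W$ such that
\begin{equation}
R(\sigma)\ge-\Tr[W\sigma]\quad\text{for all states }\sigma,\qquad\Tr[W\sigma_0]<0.
\end{equation}

For (a), the parties apply the filters $G_A$ and $G_B$ to each pair and announce whether they succeeded. Call this announcement $F_i$. If both succeeded, they measure the key qubits to obtain $X_i$ and $Y_i$. Otherwise they set $X_i=Y_i=0$. Let $E_i$ consist of $E$ and all the other pairs before processing, so that $E_i$ purifies $\rho_i$. By~\eqref{eq:DW}, the chain rule, and data processing,
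\begin{equation}
K(\rho)\ge\sum_i\big[H(X_i|E_iF_i)-H(X_i|Y_iF_i)\big]=\sum_ip_iR(\sigma_i),
\end{equation}
where $p_i\sigma_i=G\rho_iG^\dagger$ and $\sigma_i$ is normalized. This proves (a).

For (b), suppose that $f$ is a sum of squares of quadratic forms. Since $f$ vanishes when $x=0$ and when $y=0$, each of these forms is real-bilinear. It can be written as $2\operatorname{Re}(x^{\mathsf T}M_ay+x^{\mathsf T}N_a\bar y)$. Averaging over the phases of $x$ and $y$ gives
\begin{equation}
f=2\sum_a\big(|x^{\mathsf T}M_ay|^2+|x^{\mathsf T}N_a\bar y|^2\big).
\end{equation}
Hence $W$ is the sum of a positive semidefinite operator and the partial transpose of another. This contradicts $\Tr[W\sigma_0]<0$.
\end{proof}

\subsection{Highly extendible states with secret key}

Write $\C^5=\C\oplus\C^4$, and let $\Pi$ be the projector onto $\C^4$. We call a system \emph{excited} when it lies in $\C^4$. We extend $W$ by zero to $\C^5\otimes\C^5$, and we let $N_{\rm ex}\coloneqq\Pi\otimes I+I\otimes\Pi$ count the excited systems.

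The hierarchy $\cD_\ell$ converges at the rate $\ell^{-4}$ in fixed dimension. This was shown by Zeiss and Berta~\cite{ZB26}, following work of Zhao and Gan~\cite{ZG26} and of Blomenhofer et al.~\cite{BGH26}. We need a version of the lower bound that applies to our witness and also limits the probability of excitation.

\begin{lemma}\label{lem:seed}
There is $c_0\in(0,1]$ such that for every $\ell\ge1$, with $\varepsilon\coloneqq c_0/\ell$, some $\tau\in\cD_\ell(5)$ satisfies
\begin{equation}
-\Tr[W\tau]\ge\varepsilon^2\big(\Tr[N_{\rm ex}\tau]+\varepsilon^2\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:seed}.
\end{proof}

One copy of this state is guaranteed only about $\ell^{-4}$ secret bits. However, it yields about $\ell^{-2}$ secret bits per excitation, and many copies can be compressed to a dimension governed by the number of excitations.

\begin{proposition}\label{prop:keystate}
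Let $\ell\ge1$, $\varepsilon=c_0/\ell$, $n\ge18$ an integer, and $\eta\ge0$. Assume that
\begin{equation}\label{eq:small}
\|W\|\big(\eta+2\sqrt{2\ell\,2^{-n}}\big)\le\varepsilon^4/2.
\end{equation}
Then there are $m\le(5/\varepsilon^2)^n$ and $\tau'\in\cD_\ell(m)$ such that every state $\rho'$ with $\|\rho'-\tau'\|_1\le\eta$ satisfies $K(\rho')\ge n\varepsilon^2/24$.
\end{proposition}

\begin{proof}
Take $\tau$ from Lemma~\ref{lem:seed}. Put $\mu\coloneqq\Tr[N_{\rm ex}\tau]+\varepsilon^2\in[\varepsilon^2,3]$ and $t\coloneqq\lfloor n/(6\mu)\rfloor$. Since $n\ge18$, we have $t\ge n/(12\mu)$.

Let $F$ be the projector onto the span of the basis strings of $(\C^5)^{\otimes t}$ with at most $n$ excited positions, and let $m$ be its rank. If $t\le n$, then $m\le5^n$. Otherwise $m\le(4et/n)^n$, and $t/n\le1/(6\varepsilon^2)$. In both cases $m\le(5/\varepsilon^2)^n$.

In $\tau^{\otimes t}$, each party's number of excitations is binomial with mean at most $n/6$. By the Chernoff bound, it exceeds $n$ with probability at most $2^{-n}$. Apply $F$ to each of the $2\ell$ systems in an extension of $\tau^{\otimes t}$, and renormalize. This preserves the symmetric support and the positivity of all partial transposes, and it succeeds with probability at least $1-2\ell\,2^{-n}$. The new marginal $\tau'$ belongs to $\cD_\ell(m)$, and the gentle measurement lemma gives
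\begin{equation}
\|\tau'-\tau^{\otimes t}\|_1\le2\sqrt{2\ell\,2^{-n}}.
\end{equation}

Regard $\rho'$ as a state of $t$ pairs. By~\eqref{eq:small}, each of its marginals satisfies
\begin{equation}
-\Tr[W\rho_i']\ge\varepsilon^2\mu-\varepsilon^4/2\ge\varepsilon^2\mu/2.
\end{equation}
Lemma~\ref{lem:witness}(a), with $G_A=G_B=\Pi$, gives $K(\rho')\ge t\varepsilon^2\mu/2\ge n\varepsilon^2/24$.
\end{proof}

\subsection{Secret key in relaxations of bounded size}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There are constants $c>0$ and $d_1$ such that the following holds for all $d\ge d_1$ and all integers $k$ with $2\le k\le\log d$. Every relaxation of $\SEP(d)$ of size $d^k$ contains a PPT state $\rho$ with
\begin{equation}
K(\rho)\ge\frac{c\,\log d}{k^2\log k}.
\end{equation}
\end{theorem}

\begin{proof}
Imposing the PPT condition gives a relaxation $\cC$ of size $d^k+d^2\le d^{k+1}$. Set
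\begin{equation}
\ell=1280(k+1),\qquad\varepsilon=\frac{c_0}\ell,\qquad n=\left\lfloor\frac{\log d}{1500\log(5/\varepsilon^2)}\right\rfloor,\qquad\eta=d^{-1/500}.
\end{equation}
Since $k\le\log d$, we have $\varepsilon=\Omega(1/\log d)$ and $n=\Omega(\log d/\log\log d)$. Thus $n\ge18$ and~\eqref{eq:small} hold for large $d$, uniformly in $k$.

Proposition~\ref{prop:keystate} gives $\tau'\in\cD_\ell(m)$ with $m\le d^{1/1500}$. Theorem~\ref{thm:lifting}, applied with $k+1$, gives $\rho\in\cC$ that local channels map to within $\eta$ of $\tau'$. Therefore $K(\rho)\ge n\varepsilon^2/24$. The claim follows because $n=\Omega(\log d/\log k)$ and $\varepsilon=\Omega(1/k)$.
\end{proof}

\subsection{Secret key in relaxations of arbitrary size}

If we ask only for positive key, no restriction on the size is needed. The proof applies the smoothness argument of Scheiderer and Fawzi~\cite{Sch18,Faw21} to the witness $W$.

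\begin{theorem}\label{thm:any}
For $d\ge5$, every relaxation of $\SEP(d)$, of any finite size, contains a PPT state $\rho$ with $K(\rho)>0$.
\end{theorem}

\begin{proof}
Restrict the relaxation to PPT states supported on $\C^5\otimes\C^5$. This gives a relaxation $\cC$ of $\SEP(5)$, with some lift $(\cL,\pi)$. After passing to the smallest face of the positive semidefinite cone that contains the feasible set, we may assume that $\cL$ contains a positive definite matrix. Suppose that $K$ vanishes on $\cC$.

For $z=(x,y)\in\C^4\times\C^4$, let $P(z)$ be the projector onto the vector $(1,x)\otimes(1,y)$. By semialgebraic choice, there is a semialgebraic map $z\mapsto X(z)\in\cL$ with $X(z)\ge0$ and $\pi(X(z))=P(z)$. The map $X(z)^{1/2}$ is also semialgebraic, so it is smooth near some point $z_0=(x_0,y_0)$; see~\cite[Section~2.3]{Faw21} for both facts.

Define $G_A(u_0,x)\coloneqq x-u_0x_0$ and $G_B(v_0,y)\coloneqq y-v_0y_0$, and put $G=G_A\otimes G_B$. Lemma~\ref{lem:witness}(a), applied to multiples of these maps, gives $\Tr[G^\dagger WG\rho]\ge0$ for all $\rho\in\cC$. By SDP duality, there are $B\ge0$ and $\beta\ge0$ with $\Tr[G^\dagger WG\,\pi(X)]=\Tr[BX]+\beta$ for all $X\in\cL$. Taking $X=X(z)$ yields
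\begin{equation}
f(z-z_0)=(1+|x|^2)(1+|y|^2)\big(\|B^{1/2}X(z)^{1/2}\|_2^2+\beta\big).
\end{equation}
The right-hand side is a finite sum of squares of real functions that are smooth near $z_0$. The left-hand side is $O(|z-z_0|^4)$, so each of these functions vanishes to second order at $z_0$. Their quadratic Taylor terms then express $f$ as a sum of squares, contrary to Lemma~\ref{lem:witness}(b).
\end{proof}

\subsection{The optimal error of a semidefinite key bound}

The comparison with $k$-extendibility uses known properties of the squashed entanglement $E_{\rm sq}$. It is convex and at most $\log d$~\cite{CW04}, it is an upper bound on $K$~\cite{CEH07}, and it is at most $(\log d)/j$ on $j$-extendible states~\cite{KW04,BCY11}.

\begin{corollary}\label{cor:bounds}
\begin{enumerate}
\item[(a)] For $d\ge5$, every semidefinite key bound $U$ has $\delta(U)>0$.
\item[(b)] For $d\ge d_1$ and integers $2\le k\le\log d$, every semidefinite key bound of size $d^k$ has $\delta(U)\ge c\log d/(k^2\log k)$.
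\item[(c)] For all integers $d,k\ge2$, some semidefinite key bound of size $d^k$ has $\delta(U)\le3(\log d)/k$.
\end{enumerate}
In particular, for each fixed $\delta>0$ and $d\to\infty$, the least size $r$ that achieves error at most $\delta$ satisfies
\begin{equation}\label{eq:size}
\Omega\!\left(\frac{(\log d)^{3/2}}{\sqrt{\log\log d}}\right)\le\log r\le O\big((\log d)^2\big).
\end{equation}
\end{corollary}

\begin{proof}
If $\delta(U)$ is finite, then $\{U\le\delta(U)\}$ is a relaxation on which $K\le\delta(U)$. Parts (a) and (b) now follow from Theorems~\ref{thm:any} and~\ref{thm:main}.

For (c) with $k\le3$, take the constant function $\log d$. For $k\ge4$, put $j=k-2$. Let $\lambda_j(\rho)$ be the largest $\lambda$ such that $\rho\ge\lambda\sigma$ for some $j$-extendible state $\sigma$. The properties of $E_{\rm sq}$ listed above give
\begin{equation}
K(\rho)\le U(\rho)\coloneqq\Big(1-\lambda_j(\rho)+\frac{\lambda_j(\rho)}j\Big)\log d.
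\end{equation}
A sublevel set of $U$ has a lift with three blocks: the unnormalized extension, the remainder $\rho-\lambda\sigma$, and one slack variable. Its size is $d^{j+1}+d^2+1\le d^k$. Separable states have $\lambda_j=1$, so $\delta(U)=(\log d)/j\le2(\log d)/k$.

Solving (b) and (c) for $k$ gives~\eqref{eq:size}.
\end{proof}

\begin{remark}\label{rem:rains}
The Rains bound has the form $\inf_{\sigma\in\mathcal F}\mathbf D(\rho\|\sigma)$, where $\mathbf D$ is a divergence and $\mathcal F\supseteq\SEP(d)$ has a semidefinite lift. Any quantity of this form, with $\mathbf D(\rho\|\rho)=0$, is at most zero on the states in $\mathcal F$. By Theorem~\ref{thm:any}, no such quantity is an upper bound on $K$ when $d\ge5$. If $\mathcal F$ has polynomial size, Theorem~\ref{thm:main} shows that it falls below $K$ by $\Omega(\log d)$ on some state.
\end{remark}

\section{Limits on semidefinite bounds for the secret-key capacity of channels}\label{sec:channels}

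In this section, we transfer the preceding results to channels. We identify a channel with its Choi state, which is separable exactly when the channel is entanglement breaking. The two-way assisted secret-key capacity $P^{\leftrightarrow}$ of a channel is at least the distillable key of its Choi state, since Alice can send halves of maximally entangled states.

\begin{corollary}\label{cor:channels}
Let $\mathcal F$ be a set of channels from dimension $d$ to dimension $d^3$ that contains all entanglement-breaking channels and has a semidefinite lift of size $r$.
\begin{enumerate}
\item[(a)] If $d\ge5$, then $\mathcal F$ contains a channel with $P^{\leftrightarrow}>0$.
\item[(b)] If $d\ge d_1$ and $r\le d^k$ for an integer $2\le k\le\log d$, then $\mathcal F$ contains a channel with $P^{\leftrightarrow}\ge c\log d/(k^2\log k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $U_1,\dots,U_{d^2}$ be the Heisenberg--Weyl unitaries on $A=\C^d$, and define
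\begin{equation}
\mathcal T(\rho_{AB})\coloneqq\frac1{d^2}\sum_a(U_a\otimes I)\rho_{AB}(U_a\otimes I)^\dagger\otimes|a\rangle\!\langle a|_{B'}.
\end{equation}
For every state $\rho$, the $A$ marginal of $\mathcal T(\rho)$ is maximally mixed. Thus $\mathcal T(\rho)$ is the Choi state of a channel from $A$ to $BB'$, and this channel is entanglement breaking when $\rho$ is separable.

The map $\mathcal T$ is linear and injective, and $\mathcal T(\rho)$ is a state only if $\rho$ is. Hence $\mathcal T^{-1}(\mathcal F)$ is a relaxation of $\SEP(d)$ of size $r$. Moreover, $K(\mathcal T(\rho))\ge K(\rho)$, because Bob can announce $a$ and Alice can undo $U_a$. Theorems~\ref{thm:any} and~\ref{thm:main} complete the proof.
\end{proof}

As in Corollary~\ref{cor:bounds}, the same lower bounds hold for the largest value that a semidefinite upper bound on $P^{\leftrightarrow}$ takes on entanglement-breaking channels of these dimensions.

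\section{Conclusion}

\subsection{Summary}

In this paper, we proved that no semidefinite upper bound on the two-way distillable key vanishes on all separable states when $d\ge5$. For large $d$ and sizes $d^k$ with $2\le k\le\log d$, we determined the unavoidable error up to a factor $O(k\log k)$. For polynomial size, this error is of order $\log d$. The bounds of~\cite{SHPW25} treat key and entanglement alike under one-way communication. With two-way communication the two resources differ sharply in this respect, and the states responsible for the difference can be taken to be PPT.

The proof showed that a relaxation of size $d^k$ contains locally encoded approximations of all states of sufficiently small polynomial dimension that pass level $O(k)$ of the two-sided hierarchy. This statement makes no reference to key, so it can be applied to other quantities that are monotone under local channels and suitably robust.

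\subsection{Future directions}

We have not closed the gap between $k^2\log k$ and $k$ in~\eqref{eq:intro}. Theorem~\ref{thm:lifting} suggests a concrete route, which is to determine the largest ratio $K(\tau)/\log m$ over all $m$ and $\tau\in\cD_\ell(m)$. We know that this ratio lies between $\Omega(1/(\ell^2\log\ell))$ and $1/\ell$. An upper bound of order $\ell^{-2}$ would show that PPT constraints on the extension give a quadratically better bound on the key than squashed entanglement does through extendibility.

Theorem~\ref{thm:any} also leaves open the smallest dimensions in which PPT entanglement exists. Finally, our results are worst-case statements about semidefinite programs. They do not exclude good bounds for special families of states, and it remains to be seen whether they have a counterpart for general polynomial-time algorithms.

\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

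In this section, we write $\mathcal H\coloneqq\Sym^\ell(\C^m)\otimes\Sym^\ell(\C^m)$ and $P_{u,v}\coloneqq(uu^\dagger)^{\otimes\ell}\otimes(vv^\dagger)^{\otimes\ell}$.

(a) Let $Y$ be a Hermitian operator supported on $\mathcal H$ with $|\Tr[YP_{u,v}]|\le1$ for all unit vectors $u,v$. We first bound its matrix entries. Fix index strings $(i_s)$ and $(i_s')$ of length $\ell$, and substitute $u=\sum_s(\xi_se_{i_s}+\xi_s'e_{i_s'})$ with independent uniform phases $\xi_s,\xi_s'$. Make the same kind of substitution for $v$. These vectors have norm at most $2\ell$.

Consider the Fourier coefficient of $\Tr[YP_{u,v}]$ at $\prod_s\bar\xi_s\xi_s'$ times the analogous monomial for $v$. It equals $(\ell!)^4$ times the corresponding entry of $Y$. Every entry is therefore at most $(2\ell)^{4\ell}/(\ell!)^4\le30^{2\ell}$ in modulus, and so $\|Y\|\le(30m)^{2\ell}$.

By duality, every state $\omega$ on $\mathcal H$ lies in $(30m)^{2\ell}$ times the convex hull of the operators $\pm P_{u,v}$. Applying this to an extension of $\tau$ gives $\omega=\pE P_{u,v}$ with finite support and the stated total variation. We average the measure over multiplication of $u$ and of $v$ by independent $(2\ell+1)$th roots of unity. This changes neither $\omega$ nor the bound on the total variation.

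Now let $Q$ have bidegree at most $\ell$. Group its monomials according to $\deg_u-\deg_{\bar u}$ and $\deg_v-\deg_{\bar v}$. Cross terms between different groups vanish under $\pE$. Within one group, we may multiply monomials by powers of $|u|^2=1$ and $|v|^2=1$ until the group is homogeneous in each of $u,\bar u,v,\bar v$, still with bidegree at most $\ell$. Its contribution to $\pE|Q|^2$ is then a quadratic form of a partial transpose of a marginal of $\omega$, which is nonnegative.

(b) Let $\mathcal K$ be the cone of Hermitian operators on $\mathcal H$ all of whose partial transposes, including the trivial one, are positive semidefinite. Its dual is the closure of the convex cone $\Sigma$ of compressions to $\mathcal H$ of operators $\sum_SY_S^{T_S}$ with $Y_S\ge0$. By hypothesis, the compression of $V\otimes I$ is strictly positive on $\mathcal K\setminus\{0\}$. It therefore lies in the interior of the dual cone, and hence in $\Sigma$. Evaluating on $P_{u,v}$ gives the required sum of squares. \qed

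\section{Proof of Proposition~\ref{prop:subspace}}\label{app:subspace}

In this section, we gradually transfer the randomness from $w$ to $Zg$ and control the negative spectrum of a weighted multiplication operator along the way. Interpolation of spectral statistics by Gaussian integration by parts is a standard device, used for example in~\cite{BBvH23}.

\subsection{The weighted operator}

Let $\mathcal F$ be the Hilbert space of square-integrable $\C^r$-valued functions of $(w,g)$. Let $a_i=\partial_i=\partial/\partial w_i$ be the lowering operator for Hermite polynomials. Let $c_j$ be the lowering operator for $g_j$, defined by $c_jg_j=1$ and $c_j1=0$. Multiplication by $g_j$ is then $c_j+c_j^\dagger$. Define
\begin{equation}
\cN_w=\sum_ia_i^\dagger a_i,\qquad\cN_g=\sum_jc_j^\dagger c_j,\qquad\cN=\cN_w+\cN_g,\qquad S=\kappa^{-\cN/2}.
\end{equation}
The operator $S$ is trace class, and
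\begin{equation}\label{eq:comm}
Sa_i=\sqrt\kappa\,a_iS,\qquad Sg_j=\gamma_jS,\qquad\text{where }\gamma_j\coloneqq\kappa^{1/2}c_j+\kappa^{-1/2}c_j^\dagger.
\end{equation}
Our choice of $q$ ensures that $q\ge8$ and $\kappa^{-q/4}\le1/(2p+2N)$. Hence
\begin{equation}\label{eq:trS}
\Tr S^{q}\le\Tr S^{q/2}=r\,(1-\kappa^{-q/4})^{-p}(1+\kappa^{-q/4})^N\le3r.
\end{equation}

For $\theta\in[0,1-\nu]$, let $h$ be the operator of multiplication by
\begin{equation}
h(w,g)\coloneqq H\big(\sqrt\theta\,Zg/\sqrt N+\sqrt{1-\theta}\,w\big).
\end{equation}
Define
\begin{equation}
G\coloneqq ShS,\qquad\varphi(\lambda)\coloneqq\max\{-\lambda,0\}^q,\qquad\Phi(\theta)\coloneqq\E_Z\Tr\varphi(G).
\end{equation}
At $\theta=1-\nu$, the compression of $G$ to the constant functions is $M(Z)$. It is therefore enough to bound $\Phi(1-\nu)$.

\subsection{The initial value}

At $\theta=0$ we have $h=H(w)$. Given $\psi\in\mathcal F$, write $S\psi=\xi_0+\xi_1$, where $\xi_0$ is the component with $\cN_w\le L$. Then $\langle\xi_0|h|\xi_0\rangle\ge0$ by~\eqref{eq:lowdeg}. Also $\|S\psi\|^2\le\langle\psi|S|\psi\rangle$ and $\|\xi_1\|^2\le\kappa^{-L/2}\langle\psi|S|\psi\rangle$. Thus
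\begin{equation}
\langle\psi|G|\psi\rangle\ge-3\|S\psi\|\,\|\xi_1\|\ge-3\kappa^{-L/4}\langle\psi|S|\psi\rangle.
\end{equation}
The min-max principle and~\eqref{eq:trS} give
\begin{equation}\label{eq:initial}
\Phi(0)\le\Phi_*\coloneqq3r\,(3\kappa^{-L/4})^q.
\end{equation}

\subsection{The derivative}

Let $(\psi_\alpha)$ be an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_\alpha$. Put $\Delta^{ij}\coloneqq Sg_j(\partial_ih)S$, and write $Y_{\beta\alpha}=\langle\psi_\beta|Y\psi_\alpha\rangle$ for matrix elements. We have
\begin{equation}
\frac{\partial h}{\partial Z_{ij}}=\sqrt{\frac\theta{(1-\theta)N}}\;g_j\partial_ih,\qquad\frac{\partial h}{\partial\theta}=\frac1{2\theta}\sum_{i,j}Z_{ij}\frac{\partial h}{\partial Z_{ij}}-\frac1{2(1-\theta)}\sum_iw_i\partial_ih.
\end{equation}
For $\theta>0$, Gaussian integration by parts in $Z$ yields
\begin{equation}\label{eq:derivative}
(1-\theta)\Phi'=\frac12\,\E_Z\Big[\sum_i\Tr\big[\varphi'(G)\,S(\partial_i^2h-w_i\partial_ih)S\big]+\frac1N\sum_{i,j}\sum_{\alpha,\beta}D_{\alpha\beta}\,|\Delta^{ij}_{\beta\alpha}|^2\Big].
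\end{equation}
Here $D_{\alpha\beta}\ge0$ is the divided difference of $\varphi'$ at $\lambda_\alpha$ and $\lambda_\beta$.

To justify~\eqref{eq:derivative}, note that $S$ remains Hilbert--Schmidt after multiplication by any polynomial in $w$. Hence $G$ is smooth in $(\theta,Z)$ in trace norm for $\theta>0$, and it is continuous at $\theta=0$. The formula is a direct computation when $\varphi$ is a polynomial vanishing at zero. The general case follows by approximating $\varphi$ in $C^2[-1,1]$.

Let $\psi$ be an eigenvector with eigenvalue $\lambda<0$. Since $\psi=ShS\psi/\lambda$, we have
\begin{equation}\label{eq:decay}
\langle\psi|\kappa^{\cN}|\psi\rangle\le\lambda^{-2}.
\end{equation}
In particular, $\psi$ lies in the domain of every power of $\cN$. The product rule $\partial_ih=[a_i,h]$ and~\eqref{eq:comm} give
\begin{equation}\label{eq:eigen}
S(\partial_ih)S\psi=(\kappa^{1/2}\lambda-\kappa^{-1/2}G)\,a_i\psi.
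\end{equation}
Because $g_j$ commutes with $h$ and $g_j^2=1$, we also have
\begin{equation}\label{eq:gamma}
\gamma_jG=G\gamma_j^\dagger,\qquad\gamma_jG\gamma_j^\dagger=G.
\end{equation}
Introduce the operators
\begin{equation}
V^{ij}\coloneqq\kappa^{-1/2}\gamma_j^\dagger a_i=(c_j^\dagger+\kappa^{-1}c_j)\,a_i,\qquad U^{ij}\coloneqq c_ja_i.
\end{equation}
Since $\|c_j^\dagger+\kappa^{-1}c_j\|=1$, we have $\|V^{ij}\psi\|\le\|a_i\psi\|$ and $\|(V^{ij})^\dagger\psi\|\le\|a_i^\dagger\psi\|$.

Multiplying~\eqref{eq:eigen} by $\gamma_j$ and using~\eqref{eq:gamma}, we obtain
\begin{equation}\label{eq:Delta}
\Delta^{ij}\psi=(\lambda-G)V^{ij}\psi+(\kappa-\kappa^{-1})\lambda\,U^{ij}\psi.
\end{equation}
For the first term of~\eqref{eq:derivative}, integrate by parts in $w_i$ and use~\eqref{eq:eigen}. For every $j$,
\begin{align}
\tfrac12\langle\psi|S(\partial_i^2h-w_i\partial_ih)S|\psi\rangle&=-\operatorname{Re}\langle a_iS\psi|(\partial_ih)S\psi\rangle\\
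&=\kappa^{-1}\langle a_i\psi|G|a_i\psi\rangle-\lambda\|a_i\psi\|^2\\
&\ge\langle V^{ij}\psi|(G-\lambda)|V^{ij}\psi\rangle.
\end{align}
The last step uses~\eqref{eq:gamma} and $\lambda<0$.

Now $\varphi'\le0$, and the second term of~\eqref{eq:derivative} is symmetric in $\alpha$ and $\beta$. Moreover, $D_{\alpha\beta}=0$ when both eigenvalues are nonnegative. It follows that
\begin{equation}\label{eq:T}
(1-\theta)\Phi'\le\E_Z\,\frac1N\sum_{i,j}\ \sum_{\alpha:\lambda_\alpha<0}\ \sum_\beta T^{ij}_{\alpha\beta},
\end{equation}
where
\begin{equation}
T^{ij}_{\alpha\beta}\coloneqq\varphi'(\lambda_\alpha)(\lambda_\beta-\lambda_\alpha)|V^{ij}_{\beta\alpha}|^2+1_{\lambda_\beta\ge\lambda_\alpha}D_{\alpha\beta}|\Delta^{ij}_{\beta\alpha}|^2.
\end{equation}

\subsection{Cancellation of the leading terms}

Write $\lambda_\alpha=-t$, and abbreviate $V=|V^{ij}_{\beta\alpha}|$ and $U=|U^{ij}_{\beta\alpha}|$.

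First suppose that $\lambda_\beta\ge\lambda_\alpha$. Then
\begin{equation}
D_{\alpha\beta}\le q(q-1)t^{q-2},\qquad D_{\alpha\beta}(\lambda_\beta-\lambda_\alpha)\le qt^{q-1}=-\varphi'(\lambda_\alpha).
\end{equation}
By~\eqref{eq:Delta}, $|\Delta^{ij}_{\beta\alpha}|\le(\lambda_\beta-\lambda_\alpha)V+\kappa tU$. When we expand the square, the $V^2$ term is cancelled by the first part of $T^{ij}_{\alpha\beta}$. What remains is
\begin{equation}
T^{ij}_{\alpha\beta}\le2qt^q\kappa VU+q(q-1)t^q\kappa^2U^2\le qt^q\,(V^2+q\kappa^2U^2).
\end{equation}

Next suppose that $\lambda_\beta=-s<-t$. Treating the cases $s\le2t$ and $s>2t$ separately gives
\begin{equation}
T^{ij}_{\alpha\beta}=qt^{q-1}(s-t)V^2\le q\,(t^q+2^{1-q}s^q)\,V^2.
\end{equation}

We sum the terms containing $t^q$ over $\beta$ first, and the terms containing $s^q$ over $\alpha$ first. Writing $\langle\cdot\rangle_\alpha$ for the expectation in $\psi_\alpha$, we have
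\begin{equation}
\sum_i\|a_i\psi_\alpha\|^2\le\langle\cN\rangle_\alpha,\qquad\sum_i\|a_i^\dagger\psi_\alpha\|^2\le p+\langle\cN\rangle_\alpha,\qquad\sum_{i,j}\|U^{ij}\psi_\alpha\|^2\le\langle\cN^2\rangle_\alpha.
\end{equation}
Since $2^{1-q}p\le1$, inequality~\eqref{eq:T} becomes
\begin{equation}\label{eq:bracket}
(1-\theta)\Phi'\le q\,\E_Z\sum_{\alpha:\lambda_\alpha<0}|\lambda_\alpha|^q\Big\langle1+2\cN+\frac{q\kappa^2}N\cN^2\Big\rangle_\alpha.
\end{equation}

\subsection{Completing the proof}

Consider first an eigenvalue with $|\lambda_\alpha|\ge\kappa^{-L}$. By~\eqref{eq:decay}, $\langle\kappa^{\cN}\rangle_\alpha\le\kappa^{2L}$. Jensen's inequality gives $\langle\cN\rangle_\alpha\le2L$. The inequality $\cN^2\le4L^2(1+\kappa^{\cN-2L})$ gives $\langle\cN^2\rangle_\alpha\le8L^2$. Since $8q\kappa^2L\le N$, the expectation in~\eqref{eq:bracket} is at most $6L$.

For the other eigenvalues, that expectation is at most $\langle(1+\cN)^2\rangle_\alpha\le\langle\kappa^{\cN}\rangle_\alpha\le\lambda_\alpha^{-2}$. By H\"older's inequality and~\eqref{eq:trS}, $\Tr|G|^{q/4}\le\Tr S^{q/2}\le3r$. The total contribution of these eigenvalues to the sum is therefore at most
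\begin{equation}
\sum_{|\lambda_\alpha|<\kappa^{-L}}|\lambda_\alpha|^{q-2}\le3r\,\kappa^{-L(3q/4-2)}\le\Phi_*.
\end{equation}

We conclude that $(1-\theta)\Phi'\le6Lq\,(\Phi+\Phi_*)$. Integrating and using~\eqref{eq:initial} gives
\begin{equation}
\Phi(1-\nu)\le2\Phi_*\,\nu^{-6Lq}=6r\,(3\kappa^{-L/8})^q.
\end{equation}
By Markov's inequality, with probability at least $3/4$ every eigenvalue of $G$ at $\theta=1-\nu$ is at least
\begin{equation}
-3(24r)^{1/q}\kappa^{-L/8}\ge-5r\kappa^{-L/8}.
\end{equation}
The same bound holds for the compression $M(Z)$. \qed

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

In this section, $C$ denotes constants that depend only on $W$. Suppose that the conclusion fails for some $\ell$. Then $W+\varepsilon^2N_{\rm ex}+\varepsilon^4I$ has positive expectation in every state of $\cD_\ell(5)$. By Lemma~\ref{lem:moments}(b), its expectation in a unit product vector $u\otimes v$ equals $|Q(u,v)|^2$, where $Q$ is a real vector-valued polynomial of bidegree at most $\ell$.

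For $z=(x,y)\in\C^4\times\C^4$, substitute the unit vectors
\begin{equation}
u=\Big(\cos|x|,\ \frac{\sin|x|}{|x|}\,x\Big),\qquad v=\Big(\cos|y|,\ \frac{\sin|y|}{|y|}\,y\Big).
\end{equation}
The result is a smooth function $\widetilde Q(z)$ on $\R^{16}$ with
\begin{equation}\label{eq:Qtilde}
|\widetilde Q(z)|^2=f(x,y)\,\frac{\sin^2|x|}{|x|^2}\,\frac{\sin^2|y|}{|y|^2}+\varepsilon^2\big(\sin^2|x|+\sin^2|y|\big)+\varepsilon^4.
\end{equation}
In particular, $|\widetilde Q(z)|\le C(|z|^2+\varepsilon^2)$ for all $z$. Let $Q_j$ be the homogeneous part of degree $j$ in the Taylor series of $\widetilde Q$ at zero.

Fix $z$ with $|z|=1$. The function $\theta\mapsto\widetilde Q(\theta z)$ is a finite exponential sum whose frequencies are real and at most $2\ell$ in modulus. Multiply it by $s(\theta)\coloneqq(\sin(\ell\theta)/(\ell\theta))^2$. The product is entire of exponential type at most $4\ell$. It is bounded on the real line by $C\ell^{-2}$, because $\varepsilon\le1/\ell$.

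Bernstein's inequality states that an entire function of exponential type $\beta$ that is bounded by $M$ on the real line has derivative bounded by $\beta M$ there~\cite[Theorem~11.1.2]{Boa54}. We apply it repeatedly to the inner product of our function with each unit vector. The derivatives of the product of order $j\le4$ are then at most $C\ell^{j-2}$. The derivatives of $1/s$ at zero of order $j\le4$ are at most $C\ell^j$. By the Leibniz rule,
\begin{equation}\label{eq:Qj}
|Q_j(z)|\le C\ell^{j-2}\qquad\text{for }j\le4\text{ and }|z|=1.
\end{equation}

We now compare Taylor coefficients in~\eqref{eq:Qtilde} on the unit sphere. Degree zero gives $|Q_0|=\varepsilon^2$. Degree two gives $|Q_1|^2+2\langle Q_0,Q_2\rangle=\varepsilon^2$, so $|Q_1|\le C\varepsilon$. Degree four gives
\begin{equation}
|Q_2|^2+2\langle Q_1,Q_3\rangle+2\langle Q_0,Q_4\rangle=f-\frac{\varepsilon^2}3\big(|x|^4+|y|^4\big).
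\end{equation}
Together with~\eqref{eq:Qj}, these relations show that
\begin{equation}
\sup_{|z|=1}\big|f(z)-|Q_2(z)|^2\big|\le C(\varepsilon\ell+\varepsilon^2\ell^2+\varepsilon^2)\le3Cc_0.
\end{equation}
The sums of squares of quadratic forms on $\R^{16}$ form a closed cone, and by Lemma~\ref{lem:witness}(b) this cone does not contain $f$. For a sufficiently small $c_0$, independent of $\ell$, we have reached a contradiction. \qed

\begin{thebibliography}{SHPW25}\small

\bibitem[BBvH23]{BBvH23} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234:419, 2023.

\bibitem[BCY11]{BCY11} F.~G.~S.~L. Brand\~ao, M.~Christandl, and J.~Yard. Faithful squashed entanglement. \emph{Commun. Math. Phys.} 306:805, 2011.

\bibitem[BGH+26]{BGH26} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

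\bibitem[BHP+26]{BHP26} V.~Blakaj, K.~Horodecki, S.~Poszwa, T.~Theurer, and M.~Winczewski. NPT states with zero distillable secret key and the relative entropy of secrecy. arXiv:2611.37775, 2026.

\bibitem[Boa54]{Boa54} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[CEH+07]{CEH07} M.~Christandl, A.~Ekert, M.~Horodecki, P.~Horodecki, J.~Oppenheim, and R.~Renner. Unifying classical and quantum key distillation. In \emph{Theory of Cryptography Conference}, 2007.

\bibitem[CW04]{CW04} M.~Christandl and A.~Winter. ``Squashed entanglement'': an additive entanglement measure. \emph{J. Math. Phys.} 45:829, 2004.

\bibitem[DPS04]{DPS04} A.~C. Doherty, P.~A. Parrilo, and F.~M. Spedalieri. Complete family of separability criteria. \emph{Phys. Rev. A} 69:022308, 2004.

\bibitem[DW05]{DW05} I.~Devetak and A.~Winter. Distillation of secret key and entanglement from quantum states. \emph{Proc. R. Soc. A} 461:207, 2005.

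\bibitem[Exp26]{BI26} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem[Faw21]{Faw21} H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Commun. Math. Phys.} 386:1319, 2021. arXiv:1905.02575.

\bibitem[FF21]{FF21} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190:331, 2021.

\bibitem[GHR26]{GHR26} S.~Gharibian, C.~Hecht, and D.~Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.

\bibitem[HHHO05]{HHHO05} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim. Secure key from bound entanglement. \emph{Phys. Rev. Lett.} 94:160502, 2005.

\bibitem[HNW19]{HNW19} A.~W. Harrow, A.~Natarajan, and X.~Wu. Limitations of semidefinite programs for separable states and entangled games. \emph{Commun. Math. Phys.} 366:423, 2019. arXiv:1612.09306.

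\bibitem[HPHH08]{HPHH08} K.~Horodecki, \L.~Pankowski, M.~Horodecki, and P.~Horodecki. Low-dimensional bound entanglement with one-way distillable cryptographic key. \emph{IEEE Trans. Inf. Theory} 54:2621, 2008.

\bibitem[KL26]{KL26} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem[KW04]{KW04} M.~Koashi and A.~Winter. Monogamy of quantum entanglement and other correlations. \emph{Phys. Rev. A} 69:022309, 2004.

\bibitem[LRS15]{LRS15} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. 47th ACM Symposium on Theory of Computing}, 2015.

\bibitem[Ope26]{OAI26} OpenAI. Entanglement with zero distillable secret key in local dimension ten. Preprint, github.com/openai/math, 2026.

\bibitem[Rai01]{Rai01} E.~M. Rains. A semidefinite program for distillable entanglement. \emph{IEEE Trans. Inf. Theory} 47:2921, 2001.

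\bibitem[Sch18]{Sch18} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2:26, 2018.

\bibitem[SHPW25]{SHPW25} V.~Singh, K.~Horodecki, A.~Philip, and M.~M. Wilde. Limiting one-way distillable secret key via privacy testing of extendible states. arXiv:2511.04438, 2025.

\bibitem[VW02]{VW02} G.~Vidal and R.~F. Werner. Computable measure of entanglement. \emph{Phys. Rev. A} 65:032314, 2002.

\bibitem[ZB26]{ZB26} J.~A. Zeiss and M.~Berta. The power of PPT in quantum de Finetti theorems. arXiv:2612.25029, 2026.

\bibitem[ZG26]{ZG26} Zhao and Gan. Preprint arXiv:2610.26976, 2026, as cited in~\cite{ZB26}.

\end{thebibliography}

\end{document}
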